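\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Estimation Error of Learning from Complementary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complementary label is a uniformly random wrong label. Ishida, Niu, Hu and Sugiyama showed that such labels suffice for $K$-class learning, with an estimation error of order $n^{-1/2}$ times a power of $K$. We determine the optimal estimation error for the misclassification risk. For a hypothesis class with best risk $R^*$, we construct a learner whose error is, with probability $1-\delta$, of order at most
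\[
\sqrt{\frac{R^*K(D+\ln(1/\delta))}{n}}+\frac{K(D+\ln(1/\delta))}{n}.
\]
Here $D$ is the logarithm of the size of the largest uniformly branching tree of labelings in the class. No logarithmic factor is hidden, and the learner does not know $R^*$. We prove a matching lower bound for each individual class with $D\ge2\log_2K$, at every level of $R^*$, and we also give sharp results for smaller classes. It follows that one parameter governs both the noisy and the noiseless regime, whereas ordinary multi-class learning needs two. It also follows that an ordinary label can be worth $\Theta(K\log K)$ complementary ones.
\end{abstract}

\section{Introduction}
When there are many classes, it is easier to rule one out than to find the right one. Ishida et al.~\cite{ishida17} turned this observation into a learning problem in which each pattern carries one wrong label, drawn uniformly at random. They found an unbiased estimator of the risk and bounded the estimation error of its minimizer. The leading term of their bound is of order $K^2\mathfrak R_n$ for the one-versus-all loss and $K^3\mathfrak R_n$ for the pairwise-comparison loss, where $\mathfrak R_n$ is a Rademacher complexity, typically of order $n^{-1/2}$.

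The framework has since been extended to arbitrary losses \cite{ishida19}, non-uniform complementary labels \cite{yu18,wang24,mai26}, several complementary labels per pattern \cite{feng20,katsura20}, and random subset queries \cite{su26}. The estimation error bounds that we know from this line of work are of order $n^{-1/2}$ and have no matching minimax lower bounds. A faster rate is available if some hypothesis makes no errors. In that case the partial-label analysis of Liu and Dietterich \cite{liu14} gives error $\alpha$ from $O\big(\frac K\alpha(d_{\rm N}\ln\frac{d_{\rm N}K}{\alpha}+\ln\frac1\delta)\big)$ examples, where $d_{\rm N}$ is the Natarajan dimension.

More is known for other kinds of supervision. For ordinary binary labels, Mathiasen, Qian and Zhivotovskiy \cite{mqz26} recently obtained the optimal error up to constants at every level of the best risk, completing \cite{hanneke16,hlz24}. For ordinary multi-class labels the rate is $\sqrt{R^*d_{\rm N}/n}+d_{\rm DS}/n$ up to logarithmic factors, where $d_{\rm DS}$ is the Daniely--Shalev-Shwartz dimension \cite{cohen25,pabbaraju26,li26}. Class-by-class bounds for bandit and subset-query feedback appear in \cite{bandit26,hutton26}; there the learner chooses the questions and the labels are noiseless. Applying the ordinary-label theory to the observed pairs does not settle our problem. The observed label is a very noisy function of the true one, and the variance of the risk estimator grows with $K$.

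In this paper we find the minimax estimation error of complementary-label learning up to universal constants. We work with the misclassification risk itself, for which the losses of \cite{ishida17} are surrogates. For this risk, their argument gives $O\big(K\sqrt{(d_{\rm G}+\ln(1/\delta))/n}\big)$, where $d_{\rm G}\ge d_{\rm N}$ is the graph dimension. Theorem~\ref{thm:upper} replaces this by
\[
O\big(\sqrt{R^*\eps_n}+\eps_n\big),\qquad \eps_n=\frac{(K-1)(D+\ln(1/\delta))}{n},
\]
where $D=O(d_{\rm N}\log K)$ is the \emph{branching dimension} of Section~\ref{sec:dim}. Theorem~\ref{thm:minimax} gives the matching lower bound, which holds for the class at hand and not only for a worst-case class. Both theorems allow up to $K/2$ complementary labels per pattern. For $K=2$ the upper bound has the rate of \cite{mqz26}, with a different proof.

The upper bound comes from a procedure that improves a given classifier. Complementary labels reveal a random subset of its mistakes. From these we construct a sequence of regions whose masses grow geometrically, while the correctable error left outside them decays geometrically. We then minimize the unbiased risk estimator separately in each layer, and the errors of the layers form a convergent series.

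Finally, we evaluate the rate for two families of classes, including the linear-in-input model used in \cite{ishida17}.

\section{Review of classification from complementary labels}
Let $(X,Y)$ have an unknown distribution on $\cX\times[K]$, where $[K]=\{1,\dots,K\}$ and $K\ge2$. Let $P$ be the law of $X$. The risk of a classifier $f:\cX\to[K]$ and the best risk in a nonempty class $\cH$ are
\[
R(f)=\Pr(f(X)\ne Y),\qquad R^*=\inf_{h\in\cH}R(h).
\]
Fix an integer $1\le s\le K/2$. Given $(X,Y)$, let $\oY$ be a uniformly random $s$-element subset of $[K]\setminus\{Y\}$. The case $s=1$ is the model of \cite{ishida17}, and larger $s$ was considered in \cite{feng20}. A learner receives $n$ independent \emph{examples} $(X_i,\oY_i)$ and returns a classifier $\widehat f$, which need not belong to $\cH$. Its estimation error is $R(\widehat f)-R^*$.

Write $I(\cdot)$ for the indicator. For each $k\in[K]$,
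\begin{equation}\label{eq:flag}
\Pr(k\in\oY\mid X,Y)=p\,I(k\ne Y),\qquad p=\frac{s}{K-1}.
\end{equation}
We say that an example \emph{flags} $f$ if $f(X)\in\oY$. By \eqref{eq:flag}, for every region $V\subseteq\cX$,
\[
\widehat R_V(f)=\frac1{pn}\sum_{i=1}^nI\big(X_i\in V,\ f(X_i)\in\oY_i\big)
\quad\text{has mean}\quad R_V(f)=\Pr(X\in V,\ f(X)\ne Y).
\]
For $s=1$, $\widehat R=\widehat R_\cX$ is the estimator of \cite[Theorem 1]{ishida17} for the loss $I(f(x)\ne y)$ and the complementary loss $I(f(x)=\overline y)$. These satisfy the conditions of that theorem with $M_1=M_2=1$.

All sets and classifiers are measurable. We take $\cH$ to be countable and make every selection according to a fixed enumeration. This also covers any class whose members are pointwise limits of sequences from a countable subclass, since passing to that subclass changes neither $R^*$ nor the labelings of finite sets. The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to universal constant factors.

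\section{The branching dimension}\label{sec:dim}
In this section, we define the parameter that appears in our bounds.

The \emph{trace} of $\cH$ on a sequence $x_1,\dots,x_t$ is $\{(h(x_1),\dots,h(x_t)):h\in\cH\}$. Let $\Pi(t)$ be the largest size of such a trace. Repeated points are allowed, so $\Pi$ is nondecreasing.

A nonempty set $F\subseteq[K]^t$ is a \emph{$(k_1,\dots,k_t)$-tree} if, for each $i$, every prefix of length $i-1$ occurring in $F$ extends to exactly $k_i$ prefixes of length $i$ occurring in $F$. Then $|F|=k_1\cdots k_t$. The available labels may depend on the prefix, but their number may not. Define
\[
D(\cH)=\sup\{\log_2|F|:\ F\text{ is a tree contained in a trace of }\cH\}.
\]
A finite supremum is attained, because $|F|$ is an integer. Levels with $k_i=1$ can be deleted without changing $|F|$, and the remaining points are distinct. Hence $D(\cH)$ is the VC dimension when $K=2$. For the same reason, every tree in a trace satisfies
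\begin{equation}\label{eq:tree-growth}
|F|\le\Pi(\lfloor\log_2|F|\rfloor).
\end{equation}
Clearly $D(\cH)\ge d_{\rm N}$. Combining \eqref{eq:tree-growth} with the bound $\Pi(t)\le\sum_{i\le d_{\rm N}}\binom tiK^{2i}$ of \cite{hl95} gives $D(\cH)\le Cd_{\rm N}\log K$.

The next lemma bounds the size of $\cH$ in terms of $D(\cH)$, with no dependence on $K$. It is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Let $D\ge\max\{1,D(\cH)\}$ be finite, and let $\zeta(a)=\sum_{k\ge1}k^{-a}$.
\begin{enumerate}
\item[(i)] For all $a>1$, $\Pi(t)\le2^{aD}\zeta(a)^t$. Moreover, $\ln\Pi(t)\le D\ln(4+t/D)+3D$.
\item[(ii)] If $\Pi(t)\ge2^t$, then $t\le8D$. In particular, for any classifier $f$, the sets $\{x:h(x)\ne f(x)\}$, $h\in\cH$, form a family of VC dimension at most $8D$.
\item[(iii)] Let $P(V)\le v$ and $0<u\le v$. If $h_1,\dots,h_M\in\cH$ satisfy $P(V\cap\{h_i\ne h_j\})>u$ for all $i\ne j$, then $\ln M\le15D\ln(2v/u)$.
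\end{enumerate}
\end{lemma}

By \eqref{eq:tree-growth} and (ii), $D(\cH)$ is within a constant factor of $\max\{t:\Pi(t)\ge2^t\}$. This is the exponential dimension of Brukhim et al.~\cite{brukhim22}, with repeated points allowed. So the order of magnitude of $D(\cH)$ is a known quantity. We use the description by trees because it supplies the hard distributions of Section~\ref{sec:lower}.

\section{Estimation error bounds}
In this section, we construct the learner and bound its error. Fix a finite $D\ge\max\{1,D(\cH)\}$.

Several ideas come from the ordinary-label literature. Hanneke, Larsen and Zhivotovskiy \cite{hlz24} remove logarithms by isolating a region of small mass and fitting it separately. Cohen et al.~\cite{cohen25} pass to a finite family, run multiplicative weights on it, and then fit a classifier; their weights produce lists of labels, while ours produce regions at many scales. Lemma~\ref{lem:vote} is a one-sided variant of the recursive vote of Hanneke \cite{hanneke16}, which builds on \cite{simon15}. Lemma~\ref{lem:weights} uses an update in the style of Winnow \cite{littlestone88}, and Lemma~\ref{lem:chain} is a chaining argument \cite{dudley78}. These three lemmas are proved in Appendices~\ref{app:vote}--\ref{app:chain}.

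The first one finds a set of small mass that covers whatever the members of a family cover.

\begin{lemma}\label{lem:vote}
Let $\cC$ be a nonempty countable family of subsets of $\cX$ with VC dimension at most $d$, where $d\ge1$, and let $r\ge d/N$. From $N$ independent patterns one can construct a set $B$ with the following properties.
\begin{enumerate}
\item[(i)] For every set $A$ and every finite measure $\mu$, $\mu(A\setminus B)\le4\sup_{A'\in\cC}\mu(A\setminus A')$.
\item[(ii)] If some member of $\cC$ has $P$-mass at most $r$, then $P(B)\le Cr$ with probability at least $1-2e^{-d}$.
\end{enumerate}
\end{lemma}

The second one merges many small sets into one region. The mass of the region does not depend on the number of sets.

\begin{lemma}\label{lem:weights}
Fix a classifier $f$, a number $\theta\in(0,1)$, and a nonempty finite family $\cB$ of sets of $P$-mass at most $v$. From $N$ examples one can construct a set $U$ with $P(U)\le2v/\theta$ such that, for each fixed $B\in\cB$ and $t>0$, with probability at least $1-2e^{-t}$,
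\[
R_{B\setminus U}(f)\le C\Big(\theta R(f)+\frac{\ln|\cB|+t}{pN}\Big).
\]
\end{lemma}

The third one controls the risk estimator inside a region.

\begin{lemma}\label{lem:chain}
Let $d\ge D$ and $\eps=d/(pN)\le\rho\le v$, and let $\Lambda\ge\ln(2v/\eps)$. Fix a classifier $f$ and a set $V$ with $P(V)\le v$. Fix $\cM\subseteq\cH$ with $|\cM|\le e^{\Lambda d}$ and $P(V\cap\{h\ne f\})\le\rho$ for all $h\in\cM$. Let $Z=\widehat R_V-R_V$, computed from $N$ examples. With probability at least $1-3e^{-d}\rho/v$, every $h\in\cM$ satisfies
\[
|Z(h)-Z(f)|\le C\Big(\sqrt{\rho\eps\ln(2v/\rho)}+\Lambda^2\eps\Big).
\]
\end{lemma}

We combine them into the main step of the learner.

\begin{lemma}\label{lem:refine}
There is a universal constant $C_0\ge1$ with the following property. Let $d\ge8D$ and $\eps=d/(pN)$. From any fixed classifier $f$ and $7N$ examples one can construct a classifier $f'$ such that, for each fixed $h^*\in\cH$, with probability at least $1-C_0e^{-d}$,
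\[
R(f')\le R(h^*)+C_0\big(\sqrt{R(f)\eps}+\eps\big).
\]
\end{lemma}

\begin{proof}
If $\eps>1$, return $f$. Otherwise split the examples into seven blocks of size $N$. We analyze each block conditionally on the earlier ones, assuming that the earlier estimates hold. Each step below fails with conditional probability at most $Ce^{-d}$. We use the standard inequalities \eqref{eq:chernoff} and \eqref{eq:vc} from Appendix~\ref{app:tools}, and write $\widehat P$ for the empirical measure of the current block.

Put $A_h=\{h\ne f\}$, $A^*=A_{h^*}$ and $\mu(A)=R_A(f)$. Then $\mu$ is a measure and $\mu\le P$. Statements marked $(\star)$ are claimed only when $R(h^*)\le R(f)$. The construction does not use $h^*$.

\medskip\noindent\emph{Step 1: the scale.}
On block 1, let $J\ge1$ be the least integer such that $r:=4^J\eps\ge2\widehat R(f)+2\eps$. By \eqref{eq:chernoff} with $t=d$,
\[
R(f)\le r\le16R(f)+24\eps.
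\]
Since $2^J\eps=\sqrt{r\eps}$, it suffices to prove $R(f')\le R(h^*)+C2^J\eps$. We will often use
\begin{equation}\label{eq:slack}
Jd/N\le J\eps\le2^J\eps\le2^{-j}r\qquad(0\le j\le J).
\end{equation}

\noindent\emph{Step 2: finitely many cells.}
By \eqref{eq:chernoff}, at most $2pNr+2d\le3\cdot4^Jd$ examples of block 2 flag $f$. Partition $\{A_h:h\in\cH\}$ into cells, putting two sets together if they contain the same patterns among these flagging examples. By Lemma~\ref{lem:count}(i), with $d$ in place of $D$, there are at most $e^{CJd}$ cells.

Apply \eqref{eq:vc} to the law of $(X,\oY)$ and the events $\{X\in A^*\setminus A_h\}$, which have VC dimension at most $d$. Take $G=\{f(X)\in\oY\}$, $v=pr$ and $\eta=p\eps$. If $A_h$ is in the cell of $A^*$, the empirical term vanishes. Dividing by $p$ gives
\begin{equation}\label{eq:cell}
\mu(A^*\setminus A)\le CJ\eps\quad\text{for every $A$ in the cell of $A^*$.}
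\end{equation}

\noindent\emph{Step 3: one small set for each cell.}
Apply Lemma~\ref{lem:vote} to each cell, using block 3 and the parameter $2r$. Let $B^*$ be the set obtained from the cell of $A^*$. If $R(h^*)\le R(f)$, then $P(A^*)\le R(h^*)+R(f)\le2r$. So \eqref{eq:cell} and Lemma~\ref{lem:vote}, for this one cell, give a universal $C_1$ with
\[
\mu(A^*\setminus B^*)\le CJ\eps,\qquad P(B^*)\le C_1r.\tag{$\star$}
\]
On block 4, use \eqref{eq:chernoff} with $t=CJd$, a union bound, and \eqref{eq:slack}. For a universal $C_2$, all the constructed sets satisfy $\widehat P(B)\le2P(B)+C_2r$ and $P(B)\le2\widehat P(B)+C_2r$. Let $\cB$ consist of the empty set and the constructed sets with $\widehat P(B)\le(2C_1+C_2)r$. Then $\ln|\cB|\le CJd$, every member of $\cB$ has mass at most $Cr$, and $B^*\in\cB$ $(\star)$.

\medskip\noindent\emph{Step 4: the layers.}
For $j=1,\dots,J$, apply Lemma~\ref{lem:weights} to block 5 with $\theta=2^{-j}$, and call the result $U_j$. Take $B=B^*$ and $t=Jd$, so that the total failure probability is at most $2Je^{-Jd}\le2e^{-d}$. By \eqref{eq:slack},
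\[
\mu(A^*\setminus U_j)\le\mu(A^*\setminus B^*)+\mu(B^*\setminus U_j)\le C2^{-j}r.\tag{$\star$}
\]
Let $V_j=U_j\setminus\bigcup_{i<j}U_i$ and $U=\bigcup_jV_j$. The mass bound of Lemma~\ref{lem:weights} gives
\[
P(V_j)\le C2^jr,\qquad P(U)\le C8^J\eps.
\]
We have $\mu(V_1)\le r$, and $V_j$ is disjoint from $U_{j-1}$ for $j\ge2$. Therefore
\begin{equation}\label{eq:layers}
\mu(A^*\cap V_j)\le C2^{-j}r,\qquad\mu(A^*\setminus U)\le C2^J\eps.\qquad(\star)
\end{equation}

\noindent\emph{Step 5: finitely many hypotheses.}
Use only the first $N'=\lceil pN\rceil$ patterns of block 6. Since $pN\ge1$, we have $N'\le2pN$. By \eqref{eq:chernoff}, at most $C8^Jd$ of these patterns lie in $U$. Let $\cN\subseteq\cH$ contain one representative of each labeling that $\cH$ induces on the ones in $U$. By Lemma~\ref{lem:count}(i), $\ln|\cN|\le CJd$.

Let $g\in\cN$ represent $h^*$. Applying \eqref{eq:vc} to the sets $\{h\ne h^*\}$, with $G=U$ and $\eta=\eps\ge d/N'$, gives
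\begin{equation}\label{eq:net}
P(U\cap\{g\ne h^*\})\le CJ\eps.
\end{equation}

\noindent\emph{Step 6: fitting each layer.}
Put $\rho_j=C_32^{-j}r$, where the universal constant $C_3\ge1$ is large enough for the next three claims. First, $P(V_j)\le4^j\rho_j$. Second, by \eqref{eq:slack}, \eqref{eq:layers} and \eqref{eq:net},
\begin{equation}\label{eq:gain}
\mu(A_g\cap V_j)\le\rho_j.\qquad(\star)
\end{equation}
Third, by \eqref{eq:chernoff} with $t=CJd$, a union bound and \eqref{eq:slack}, all sets $A=A_h\cap V_j$ with $h\in\cN$ and $j\le J$ satisfy, on block 7,
\[
\widehat P(A)\le2P(A)+\rho_j,\qquad P(A)\le2\widehat P(A)+\rho_j.
\]
Define $\cN_j=\{f\}\cup\{h\in\cN:\widehat P(A_h\cap V_j)\le5\rho_j\}$, and let $f_j$ minimize $\widehat R_{V_j}$ over $\cN_j$ on block 7. The output $f'$ equals $f_j$ on $V_j$ and equals $f$ outside $U$.

The set $\cN_j\setminus\{f\}$ is contained in $\cM_j=\{h\in\cN:P(A_h\cap V_j)\le11\rho_j\}$, which does not depend on block 7. Apply Lemma~\ref{lem:chain} to $\cM_j$ with $\rho=11\rho_j$, $v=4^j\rho$ and $\Lambda=CJ$. The failure probabilities add up to at most $3e^{-d}\sum_j4^{-j}\le e^{-d}$. We obtain
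\begin{equation}\label{eq:sum}
\sum_{j=1}^J\Big(R_{V_j}(f_j)-\min_{h\in\cN_j}R_{V_j}(h)\Big)
\le C\sum_{j=1}^J\Big(\sqrt{j2^{-j}r\eps}+J^2\eps\Big)
\le C(2^J+J^3)\eps\le C2^J\eps.
\end{equation}
As $f\in\cN_j$, this gives $R(f')\le R(f)+C2^J\eps$, which finishes the proof if $R(h^*)>R(f)$.

Suppose now that $R(h^*)\le R(f)$. We claim that $\min_{h\in\cN_j}R_{V_j}(h)\le R_{V_j}(g)$. If $P(A_g\cap V_j)\le2\rho_j$, then $g\in\cN_j$. Otherwise, since $g$ errs on $A_g$ whenever $f$ is correct, \eqref{eq:gain} gives
\[
R_{V_j}(g)-R_{V_j}(f)\ge P(A_g\cap V_j)-2\mu(A_g\cap V_j)>0.
\]
This proves the claim. By \eqref{eq:sum} and \eqref{eq:net}, $R_U(f')\le R_U(h^*)+C2^J\eps$. Outside $U$, \eqref{eq:layers} gives
\[
R_{\cX\setminus U}(f')\le R_{\cX\setminus U}(h^*)+\mu(A^*\setminus U)\le R_{\cX\setminus U}(h^*)+C2^J\eps.
\]
Adding the two inequalities completes the proof.
\end{proof}

Iterating Lemma~\ref{lem:refine} on samples of geometrically increasing size yields the estimation error bound.

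\begin{theorem}\label{thm:upper}
Let $\max\{1,D(\cH)\}\le D<\infty$, $n\ge1$ and $\delta\in(0,1)$. There is a deterministic learner such that, for every distribution of $(X,Y)$, with probability at least $1-\delta$,
\[
R(\widehat f)-R^*\le C\big(\sqrt{R^*\eps_n}+\eps_n\big),\qquad
\eps_n=\frac{K-1}{s}\cdot\frac{D+\ln(1/\delta)}{n}.
\]
\end{theorem}

\begin{proof}
The claim is trivial for $n<14$. Otherwise let $L\ge1$ be the largest integer with $7\cdot2^L\le n$, and put $d_0=8D+\ln(C_0/\delta)$. Start from any classifier $f^{L+1}$. For $l=L,\dots,1$, obtain $f^l$ from $f^{l+1}$ by Lemma~\ref{lem:refine}, using fresh examples and the parameters
\[
N_l=\lfloor n/(7\cdot2^l)\rfloor,\qquad d_l=d_0+l.
\]
Return $\widehat f=f^1$. At most $n$ examples are used, and $d_l/(pN_l)\le\eta_l:=14\cdot4^ld_0/(pn)$.

Fix $h^*\in\cH$ with $R(h^*)\le R^*+\eps_n$. With probability at least $1-\sum_lC_0e^{-d_l}\ge1-\delta$, for all $l$,
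\begin{equation}\label{eq:recursion}
R(f^l)\le R(h^*)+C_0\Big(\sqrt{R(f^{l+1})\eta_l}+\eta_l\Big)
\le R(h^*)+\tfrac18R(f^{l+1})+3C_0^2\eta_l.
\end{equation}
We have $R(f^{L+1})\le1\le\eta_{L+1}$ and $\eta_{l+1}=4\eta_l$. Downward induction gives $R(f^l)\le2R(h^*)+6C_0^2\eta_l$ for all $l$. Insert this bound for $l=2$ into the first inequality of \eqref{eq:recursion} for $l=1$. Since $\eta_1\le C\eps_n$, the theorem follows.
\end{proof}

The proof uses nothing about $\oY$ except \eqref{eq:flag}. It therefore applies, with $\eps_n=(D+\ln(1/\delta))/(pn)$, to any labeling mechanism that satisfies the first identity in \eqref{eq:flag} with a known $p>0$. One example is the yes/no crowdsourcing protocol of \cite{ishida17}, which mixes ordinary and complementary labels. If a positive answer is recorded as the set of all other classes, then $p=2/K$.

\section{Matching lower bounds}\label{sec:lower}
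In this section, we show that Theorem~\ref{thm:upper} is optimal for uniform complementary labels.

A lower bound at small $R^*$ needs a point that can hold most of the probability mass without revealing anything, as in the binary case \cite{ehkv89,dl95}. We therefore define
\[
\cH_{x,y}=\{h\in\cH:h(x)=y\},\qquad D_1(\cH)=\sup_{x,y:\ \cH_{x,y}\ne\emptyset}D(\cH_{x,y}).
\]
An anchored dimension is also used for bandit feedback in \cite{zhang26}. Fixing the first label of a tree shows that
\[
D(\cH)-\log_2K\le D_1(\cH)\le D(\cH).
\]

The next lemma turns a tree into a hard problem. It gives the $i$th point a mass proportional to $\log k_i$. Masses proportional to the difficulty of each point are also used in \cite{bandit26,hutton26}. The proof is in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:hard}
Let $\beta,\gamma\in(0,1]$ and $0<\delta\le1/20$. Let $F$ be a tree in a trace of $\cH$ with $b=\log_2|F|\ge1$. If $\beta<1$, assume that $F$ lies in a trace of some $\cH_{x_0,y_0}$. Suppose that
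\[
\text{either}\quad pn\beta\gamma^2\le\frac b{20},\qquad\text{or}\quad
pn\beta\gamma^2\le\frac{\ln(1/\delta)}{32}\ \text{ and }\ \beta\gamma^2\le\frac18.
\]
Then for every learner, possibly randomized, there is a distribution with $R^*\le\beta(1-\gamma)$ under which $\Pr\big(R(\widehat f)-R^*>\beta\gamma/10\big)>\delta$.
\end{lemma}

Taking $\beta=\gamma=1$ shows that a class with $D(\cH)=\infty$ cannot be learned. For the other classes, say that an error $\alpha$ is \emph{achievable} at $(n,\tau,\delta)$ if some learner with $n$ examples has $\Pr(R(\widehat f)-R^*>\alpha)\le\delta$ under every distribution with $R^*\le\tau$. Let $\cE_n(\tau,\delta)$ be the infimum of the achievable errors. Let $n(\alpha,\tau,\delta)$ be the least $n$ at which $\alpha$ is achievable.

\begin{theorem}\label{thm:minimax}
Let $D=D(\cH)\in[1,\infty)$, $D_1=D_1(\cH)$, $0\le\tau\le1$ and $0<\delta\le1/20$.
\begin{enumerate}
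\item[(a)] Suppose that $D_1\ge D/2$, which holds whenever $D\ge2\log_2K$, or suppose that $\tau=1$. Then for all $n\ge1$,
\[
\cE_n(\tau,\delta)\asymp\min\big\{1,\ \sqrt{\tau\eps_n}+\eps_n\big\}.
\]
\item[(b)] Suppose that $D_1\ge1$ and $\tau\le1/8$. Then for all $0<\alpha\le1/640$,
\[
n(\alpha,\tau,\delta)\asymp\frac Ks\left(D+\Big(D_1+\ln\frac1\delta\Big)\frac{\tau+\alpha}{\alpha^2}\right).
\]
\end{enumerate}
\end{theorem}

The condition $D_1\ge1$ only says that two distinct hypotheses agree somewhere.

\begin{proof}
\emph{Lower bounds.} Put $b=D$ if $\tau=1$, and $b=D_1$ otherwise. In all cases $b\ge1$, since a positive branching dimension is at least one. Let
\[
a=\frac1{64}\min\Big\{1,\frac{b+\ln(1/\delta)}{pn}\Big\},\qquad
\beta=\max\{\tau,a\},\qquad\gamma=\sqrt{a/\beta}.
\]
Then $\beta\gamma^2=a\le1/8$ and $pna\le\max\{b,\ln(1/\delta)\}/32$, so Lemma~\ref{lem:hard} applies. Also $\beta(1-\gamma)\le\tau$, because either $\beta=\tau$ or $\gamma=1$. Hence every achievable $\alpha$ satisfies
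\begin{equation}\label{eq:lower}
\alpha>\tfrac1{10}\sqrt{a\max\{\tau,a\}}.
\end{equation}
This is the lower bound in (a). In (b), \eqref{eq:lower} gives $a<10\alpha\le1/64$, so $a=(D_1+\ln(1/\delta))/(64pn)$. It also gives $a\tau<100\alpha^2$. Thus $a(\tau+\alpha)<110\alpha^2$, which yields the second term of (b). Lemma~\ref{lem:hard} with $\beta=\gamma=1$ and $b=D$ gives $pn>D/20$, which is the first term.

\emph{Upper bounds.} Part (a) follows from Theorem~\ref{thm:upper}. For (b), first use Theorem~\ref{thm:upper} with $C(D+\ln(1/\delta))/p$ examples to find $f$ with $R(f)\le1/4$, except with probability $\delta/3$. Fix $h^*\in\cH$ with $R(h^*)\le R^*+\alpha/2\le1/4$. Then $P(h^*=f)\ge1/2$.

Draw $u=\lceil\log_2(3/\delta)\rceil$ fresh patterns $X_i$ and let $\cH'=\bigcup_{i\le u}\cH_{X_i,f(X_i)}$. Then $h^*\in\cH'$, except with probability $\delta/3$. (If $\cH'$ is empty, return $f$.) By \eqref{eq:tree-growth} and Lemma~\ref{lem:count}(i), a tree of size $2^b$ in a trace of $\cH'$ satisfies $2^b\le u4^{D_1}\zeta(2)^b$. Since $\log_2\zeta(2)<3/4$,
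\[
D(\cH')\le8D_1+4\log_2u\le C(D_1+\ln(1/\delta)).
\]
The best risk in $\cH'$ is at most $R^*+\alpha/2\le\tau+\alpha$. By Theorem~\ref{thm:upper}, a further $C(D_1+\ln(1/\delta))(\tau+\alpha)/(p\alpha^2)$ examples suffice to come within $\alpha/2$ of it, except with probability $\delta/3$.
\end{proof}

\section{Examples}
In this section, we evaluate the bounds for $s=1$ and $\delta=1/20$.

\subsection{The value of an ordinary label}
Let $\cX$ have $m\ge2$ points, and let $\cH$ consist of all functions from $\cX$ to $[k]$, where $2\le k\le K$. The Natarajan, Daniely--Shalev-Shwartz and graph dimensions all equal $m$. With ordinary labels, the sample complexity is of order $m/\alpha$ for $\tau=0$ and $m/\alpha^2$ for $\tau=1$, whatever $k$ is.

Here $D=m\log_2k$ and $D_1=(m-1)\log_2k\ge D/2$. By Theorem~\ref{thm:minimax}(a), for $\alpha$ below a universal constant,
\[
n(\alpha,\tau,\delta)\asymp Km\log k\cdot\frac{\tau+\alpha}{\alpha^2}.
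\]
At both ends of the range of $\tau$, one ordinary label is thus worth $\Theta(K\log k)$ complementary labels. This is $\Theta(K)$ for $k=2$ and $\Theta(K\log K)$ for $k=K$. In particular, $K$ and the three dimensions above do not determine the rate up to constants, even jointly.

\subsection{The linear-in-input model}
Let $\cX=\bR^m$ with $m\ge4$. Let $\cH$ consist of the classifiers $x\mapsto\arg\max_k(w_k^\top x+b_k)$, with ties going to the smallest index. Each is a pointwise limit of such classifiers with rational parameters: lower $b_k$ by $k\eta$, approximate all parameters to within $\eta^2$, and let $\eta\to0$. We claim that $D\asymp Km\log K$.

There are $W=K(m+1)$ parameters. The labels of $t\ge W$ points are determined by the signs of $M=t\binom K2$ linear forms in these parameters. Counting the faces of a hyperplane arrangement gives
\[
\Pi(t)\le\sum_{i\le W}2^i\binom Mi\le(etK^2/W)^W,
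\]
and \eqref{eq:tree-growth} yields $D\le CW\log K$.

Conversely, $m+1$ affinely independent points can be labeled arbitrarily, so $D\ge(m+1)\log_2K$. This proves the claim for bounded $K$, and it verifies the hypothesis of Theorem~\ref{thm:minimax}(a). For large $K$, note that the sets $\{h=1\}$ include all intersections of $K-1$ closed half-spaces. For $m\ge4$ these have VC dimension $\Omega(mK\log K)$ \cite{cmk19}, and Lemma~\ref{lem:count}(ii) with $f\equiv1$ proves the claim. Hence, for all $n$ and $\tau$,
\[
\cE_n(\tau,\delta)\asymp\min\left\{1,\ K\sqrt{\frac{\tau m\log K}{n}}+\frac{K^2m\log K}{n}\right\}.
\]

\section{Conclusions}
For every class with $D\ge2\log_2K$, learning from $n$ complementary labels has the same minimax error, up to constants, as ordinary binary classification with $n/K$ labels and VC dimension $D$. This holds at every level of the best risk. For smaller classes the upper bound still holds, and Theorem~\ref{thm:minimax} is sharp for $\tau=1$ and, when $D_1\ge1$, for $\tau\le1/8$. We have not treated the remaining cases for these classes.

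Our results concern sample size and the misclassification risk. They do not bound the surrogate risks of \cite{ishida17}, and we make no claim of computational efficiency. The learner may output a classifier outside $\cH$, which is unavoidable at this rate already for $K=2$ \cite{hlz24}. It also takes $\delta$ as an input, unlike the binary learner of \cite{mqz26}. Removing this dependence, and finding the corresponding rates for non-uniform complementary labels, are natural next questions.

\appendix

\section{Two standard inequalities}\label{app:tools}
Let $I_1,\dots,I_N$ be adapted indicators, let $S=\sum_iI_i$, and let $M=\sum_i\Pr(I_i=1\mid\text{past})$. For $t>0$, each of the inequalities
\begin{equation}\label{eq:chernoff}
S\le2M+2t,\qquad M\le2S+2t
\end{equation}
holds with probability at least $1-e^{-t}$. Indeed, successive conditioning shows that $\exp(S-(e-1)M)$ and $\exp((1-1/e)M-S)$ have mean at most one, and Markov's inequality applies.

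Next, let $Q$ be a distribution and $\widehat Q$ the empirical measure of $N$ independent draws. Let $\cA$ be a countable family of VC dimension at most $d$, where $d\ge1$. Fix an event $G$ with $Q(G)\le v$ and a number $\eta\ge d/N$. With probability at least $1-e^{-d}$,
\begin{equation}\label{eq:vc}
Q(A\cap G)\le2\widehat Q(A\cap G)+C\eta\ln(2+v/\eta)\qquad\text{for all }A\in\cA.
\end{equation}
To see this, we use the relative deviation inequality \cite[Chapter 4]{vapnik98}, \cite{cgm19}. It states that the probability that some member $A$ of a family satisfies $Q(A)-\widehat Q(A)>t\sqrt{Q(A)}$ is at most $4\bE[\Delta]e^{-Nt^2/4}$. Here $\Delta$ is the number of subsets that the family cuts out of $2N$ independent draws. For the family $\{A\cap G:A\in\cA\}$, Sauer's lemma applied to the draws in $G$ gives
\[
\bE[\Delta]\le\sum_{i\le d}\binom{2N}{i}v^i\le\sum_{i\le d}\frac{(2Nv)^i}{i!}\le e^d\max\{1,2Nv/d\}^d.
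\]
Take $t^2=C(d/N)\ln(2+Nv/d)$ and use $t\sqrt Q\le(Q+t^2)/2$. This proves \eqref{eq:vc} for $\eta=d/N$, and the right side of \eqref{eq:vc} increases with $\eta$.

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
(i) For $T\subseteq[K]^t$, let $\Delta(T)$ be the set of vectors $\mathbf k$ such that $T$ contains a $\mathbf k$-tree. We first show that $|\Delta(T)|\ge|T|$. This count is known from the theory of lexicographic standard monomials (see \cite{lex06}), and we include the short induction.

The case $t=0$ is trivial. For $t\ge1$, let $T_y$ be the set of suffixes of the members of $T$ that start with $y$. If $\mathbf k'$ lies in $\Delta(T_y)$ for exactly $j$ labels $y$, then $(1,\mathbf k'),\dots,(j,\mathbf k')$ lie in $\Delta(T)$. Hence $|\Delta(T)|\ge\sum_y|\Delta(T_y)|\ge\sum_y|T_y|=|T|$.

If $T$ is a trace of $\cH$, every $\mathbf k\in\Delta(T)$ has $k_1\cdots k_t\le2^D$. Therefore
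\[
|T|\le\sum_{k_1,\dots,k_t\ge1}\Big(\frac{2^D}{k_1\cdots k_t}\Big)^a=2^{aD}\zeta(a)^t.
\]
For $a\ge2$, we have $\zeta(a)\le1+2^{-a}+\int_2^\infty x^{-a}\,dx\le1+3\cdot2^{-a}$. Choosing $2^a=4+t/D$ gives the second claim.

(ii) With $a=2$, we get $2^t\le4^D\zeta(2)^t\le4^D2^{3t/4}$, so $t\le8D$. If the sets $\{h\ne f\}$ shatter $t$ points, then $\Pi(t)\ge2^t$.

(iii) We follow Dudley's sampling argument \cite{dudley78}. Assume $M\ge2$ and draw $t=\lceil2(v/u)\ln M\rceil$ points from $P(\cdot\mid V)$. A given pair of hypotheses agrees on all of them with probability at most $e^{-tu/v}\le M^{-2}$. So some draw separates all pairs, and $M\le\Pi(t)$. For $z=(\ln M)/D$, part (i) gives
\[
z\le3+\ln(5+2zv/u)\le3+\ln(v/u)+\ln(5+2z)\le5+\ln(v/u)+z/2.
\]
Hence $z\le10+2\ln(v/u)\le15\ln(2v/u)$.\qed

\section{Proof of Lemma~\ref{lem:vote}}\label{app:vote}
Let $L\ge0$ be the largest integer with $4^L\le N$. For $l=1,\dots,L$, set aside two blocks $S_{l,0}$ and $S_{l,1}$ of $N_l=\lfloor4^{-l}N\rfloor$ patterns each, with all blocks disjoint. Put $d_l=d+2l$ and $\rho_l=16^lr$. Since $d_l\le4^ld$ and $N_l\ge4^{-l}N/2$, we have $d_l/N_l\le2\rho_l$.

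Call a set \emph{light} on $S_{l,a}$ if its empirical mass there is at most $6\rho_l$. For $\sigma\in\{0,1\}^L$, let $A_\sigma$ be the first member of $\cC$ that is light on $S_{l,\sigma_l}$ for every $l$. If there is none, let $A_\sigma$ be the first member of $\cC$. For a binary string $\omega$ of length at most $L$, let $q_\omega$ be the average of the indicators of $A_\sigma$ over all $\sigma$ extending $\omega$, and let $G_\omega=\{q_\omega\ge3/4\}$. Output $B=G_\emptyset$.

Outside $B$ we have $1-q_\emptyset>1/4$. So $\mu(A\setminus B)\le4\int_A(1-q_\emptyset)\,d\mu$, which proves (i).

For (ii), fix a member of $\cC$ of mass at most $r$. By \eqref{eq:chernoff}, it is light on all blocks, except with probability $2\sum_le^{-d_l}\le e^{-d}$. On this event, every $A_\sigma$ is light on all the blocks $S_{l,\sigma_l}$.

Let $\omega$ have length $l-1$, and let $a\in\{0,1\}$ and $\bar a=1-a$. The set $G_{\omega a}$ does not depend on $S_{l,\bar a}$. Condition on the other blocks and apply \eqref{eq:vc} with $d_l$ and $\eta=2\rho_l$. Except with probability $e^{-d_l}$, every $A\in\cC$ that is light on $S_{l,\bar a}$ satisfies
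\begin{equation}\label{eq:cross}
P(A\cap G_{\omega a})\le C\rho_l\ln\big(2+P(G_{\omega a})/\rho_l\big).
\end{equation}
Over all $l$, $\omega$ and $a$, the failure probabilities add up to at most $\sum_l2^le^{-d_l}\le e^{-d}$. Assume that none of these failures occurs.

If $x\in G_\omega$, then $q_{\omega0}(x)+q_{\omega1}(x)\ge3/2$. So for some $a$ we have $x\in G_{\omega a}$ and $q_{\omega\bar a}(x)\ge1/2$. Hence
\[
P(G_\omega)\le2\sum_{a\in\{0,1\}}\int_{G_{\omega a}}q_{\omega\bar a}\,dP.
\]
The function $q_{\omega\bar a}$ is an average of indicators of sets that are light on $S_{l,\bar a}$. Put $M_l=\max_{|\omega|=l}P(G_\omega)/\rho_l$. Then \eqref{eq:cross} gives $M_{l-1}\le C'\ln(2+M_l)$ for a universal $C'$. Also $M_L\le1/\rho_L\le N/16^L\le4$. Choose a universal $M\ge4$ with $C'\ln(2+M)\le M$. Downward induction gives $M_0\le M$, that is, $P(B)\le Mr$.\qed

\section{Proof of Lemma~\ref{lem:weights}}
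Give each member of $\cB$ weight one, and process the examples in order. Let $q_i(x)$ be the fraction of the total weight, just before example $i$, that is carried by the sets containing $x$. If example $i$ flags $f$ and $q_i(X_i)<\theta$, double the weight of every set containing $X_i$. Output
\[
U=\Big\{x:\frac1N\sum_{i=1}^Nq_i(x)\ge\frac\theta2\Big\}.
\]
Since $\int q_i\,dP\le v$, Markov's inequality gives $P(U)\le2v/\theta$.

By \eqref{eq:chernoff}, at most $2pNR(f)+2t$ examples flag $f$, except with probability $e^{-t}$. Each update multiplies the total weight by at most $1+\theta$. If the weight of $B$ is doubled $S$ times, it follows that
\[
S\ln2\le\ln|\cB|+\theta(2pNR(f)+2t).
\]
Write $\mu(A)=R_A(f)$. By \eqref{eq:flag}, example $i$ doubles the weight of $B$ with conditional probability $p\mu(B\cap\{q_i<\theta\})$. A point outside $U$ has $q_i<\theta$ for at least half of the indices $i$. So by \eqref{eq:chernoff}, except with probability $e^{-t}$,
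\[
\frac{pN}{2}\mu(B\setminus U)\le\sum_{i=1}^Np\mu(B\cap\{q_i<\theta\})\le2S+2t.
\]
Combining the last two displays proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Measure the distance between classifiers $h$ and $h'$ by $P(V\cap\{h\ne h'\})$. If this is at most $u$, the variable
\[
p^{-1}I(X\in V)\big(I(h(X)\in\oY)-I(h'(X)\in\oY)\big)
\]
is bounded by $1/p$ and, by \eqref{eq:flag}, has second moment at most $2u/p$. Bernstein's inequality gives, except with probability $2e^{-td}$,
\begin{equation}\label{eq:link}
|Z(h)-Z(h')|\le C(\sqrt{u\eps t}+\eps t).
\end{equation}

Let $L=\lfloor\log_2(\rho/\eps)\rfloor$. For $l=0,\dots,L$, put $u_l=2^{-l}\rho$ and $\lambda_l=\ln(2v/u_l)\in[\ln2,\Lambda]$. Choose a maximal subset of $\cM$ with pairwise distances above $u_l$. By Lemma~\ref{lem:count}(iii), it has at most $e^{15d\lambda_l}$ members. Let $\pi_lh$ be a member within distance $u_l$ of $h$. Join $f$ to $h$ by the chain $f,\pi_0h,\dots,\pi_Lh,h$.

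The links that enter level $l$ have length at most $3u_l$, and there are at most $e^{30d\lambda_l}$ of them. Apply \eqref{eq:link} to all of them with $t=33\lambda_l$. The failure probability is at most $2e^{-3d\lambda_l}\le2e^{-d-\lambda_l}=e^{-d}u_l/v$.

The final links have length at most $u_L<2\eps$, and there are at most $e^{\Lambda d}$ of them. With $t=2\Lambda+1$, their failure probability is at most $2e^{-d-\Lambda}\le e^{-d}\rho/v$.

The total failure probability is at most $3e^{-d}\rho/v$. Outside the failure event,
\[
|Z(h)-Z(f)|\le C\sum_{l=0}^L\big(\sqrt{u_l\eps\lambda_l}+\eps\lambda_l\big)+C\Lambda\eps.
\]
The lemma follows from $\lambda_l\le(l+1)\lambda_0$, $\lambda_l\le\Lambda$ and $L+1\le2\Lambda$.\qed

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
Delete the levels with $k_i=1$. Then $F$ is a tree on distinct points $x_1,\dots,x_t$ with all $k_i\ge2$. When $\beta<1$, these points also differ from $x_0$. Put $w_i=(\log_2k_i)/b$, so that $\sum_iw_i=1$.

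For $z\in F$, define a distribution as follows. With probability $1-\beta$, let $(X,Y)=(x_0,y_0)$. With probability $\beta w_i$, let $X=x_i$, and in that case let
\[
\Pr(Y=k\mid X=x_i)=\gamma I(k=z_i)+\frac{1-\gamma}{K}.
\]
The class $\cH$ contains a Bayes classifier for this distribution. Hence $R^*\le\beta(1-\gamma)$, and every classifier $f$ satisfies
\begin{equation}\label{eq:excess}
R(f)-R^*\ge\beta\gamma(1-a(f,z)),\qquad a(f,z)=\sum_iw_iI(f(x_i)=z_i).
\end{equation}

Let $Q_z$ be the resulting law of $(X,\oY)$, and let $Q_0$ be the law obtained with $\gamma=0$. Under $Q_0$, the set $\oY$ at each $x_i$, $i\ge1$, is uniform among all $s$-element subsets of $[K]$. The density $dQ_z/dQ_0$ equals one at $x_0$, and at $x_i$ it equals $1-\gamma+\gamma\frac{K}{K-s}I(z_i\notin\oY)$. Since $s\le K/2$,
\begin{equation}\label{eq:chi}
\chi^2(Q_z\|Q_0)=\beta\gamma^2\frac{s}{K-s}\le2p\beta\gamma^2.
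\end{equation}

\emph{First case: $pn\beta\gamma^2\le b/20$.} Draw $z$ uniformly from $F$. Given $z_1,\dots,z_{i-1}$, the label $z_i$ is uniform on $k_i$ values. For any fixed $f$, successive conditioning gives
\[
\bE_z\big[2^{b\,a(f,z)}\big]=\bE_z\prod_ik_i^{I(f(x_i)=z_i)}\le\prod_i\Big(2-\frac1{k_i}\Big)\le\prod_ik_i^{0.6}=2^{0.6b}.
\]
So $a(f,z)\ge0.9$ with probability at most $2^{-0.3b}$. The same bound holds for $\widehat f$ when the sample is drawn from $Q_0$, because $\widehat f$ is then independent of $z$.

By \eqref{eq:chi}, the likelihood ratio of $n$ examples has second moment at most $e^{2pn\beta\gamma^2}$ under $Q_0$. Now let $z$ be uniform and let the sample be drawn from $Q_z$. The Cauchy--Schwarz inequality gives
\[
\Pr\big(a(\widehat f,z)\ge0.9\big)\le e^{pn\beta\gamma^2}2^{-0.15b}\le e^{-0.053b}<0.95.
\]
By \eqref{eq:excess}, for some $z$ the estimation error exceeds $\beta\gamma/10$ with probability above $1/20\ge\delta$.

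\emph{Second case: $pn\beta\gamma^2\le\ln(1/\delta)/32$ and $\beta\gamma^2\le1/8$.} Use the same construction for the one-level tree formed by two labels $z\ne z'$ that occur at $x_1$. The quantity $\sum(\sqrt{Q_z}-\sqrt{Q_0})^2$ is at most $\chi^2(Q_z\|Q_0)$, and likewise for $z'$. By \eqref{eq:chi} and the triangle inequality, the Hellinger affinity satisfies
\[
\sum\sqrt{Q_zQ_{z'}}\ge1-4p\beta\gamma^2\ge e^{-8p\beta\gamma^2}.
\]
By Le Cam's inequality, the two error probabilities of any test based on $n$ examples add up to at least half the $2n$th power of the affinity. This is at least $\frac12e^{-16pn\beta\gamma^2}\ge\frac12\sqrt\delta>2\delta$. So under one of the two distributions, $\widehat f(x_1)$ differs from the Bayes label with probability above $\delta$. By \eqref{eq:excess}, the estimation error is then at least $\beta\gamma$.\qed

\end{document}
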